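# On the Convergence Curves Attainable by Worst-Case and Ideal GMRES

Claude

*Autonomous unpublished manuscript*

For a real nonsingular matrix, three curves describe the convergence that can be guaranteed for GMRES in exact arithmetic. They are the worst case over real initial residuals, the worst case over complex ones, and the ideal GMRES curve, for which one polynomial must serve every residual. These curves are ordered, nonincreasing and submultiplicative. It is shown that, in the limit where the iteration index is rescaled by a large factor, there are no other restrictions. Any such pair of worst-case and ideal curves is attained in the same sense by matrices whose condition numbers tend to 1. Without rescaling the characterization is false, even for the ideal curve alone. For every sufficiently large $s$, the construction also gives matrices, with no bound on their conditioning, for which $s$ steps of GMRES reduce every residual by any prescribed factor while ideal GMRES makes arbitrarily little progress in $s^{3/2}/4$ steps.

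KEY WORDS  Nonsymmetric linear systems  Worst-case GMRES  Ideal GMRES  Prescribed convergence  Restarting

## 1. Introduction

Let $A\in\mathbb R^{N\times N}$ be nonsingular, and suppose that

$$Au=b \tag{1.1}$$

is solved by GMRES [11] in exact arithmetic. Let $\Pi_n$ be the set of complex polynomials $P$ with $\deg P\le n$ and $P(0)=1$. In the Euclidean norm, the $n$th residual satisfies

$$\|r^{(n)}\|=\min_{P\in\Pi_n}\|P(A)r^{(0)}\| \tag{1.2}$$

Joubert [8] based his analysis of the restarted method GMRES($s$) on the quantities

$$\psi_{n,\mathbb K}(A)=\sup_{r\in\mathbb K^N,\ \|r\|=1}\ \min_{P\in\Pi_n}\|P(A)r\|,\qquad \varphi_n(A)=\min_{P\in\Pi_n}\|P(A)\| \tag{1.3}$$

where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The first is the *worst-case* GMRES curve. It gives the reduction that one restart cycle is sure to achieve, and hence a bound on the work as a function of $s$. The second is the *ideal* GMRES curve [6], which measures the best polynomial preconditioner. Theorem 3.1 of [8] lists elementary properties of these curves. For lack of further information, the work could be analyzed there only for special spectra, and the relation between $\psi$ and $\varphi$ was left open.

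It is now known that $\psi_n=\varphi_n$ when $n=1$ or $A$ is normal ([4], [9]), but not in general. Faber, Joubert, Knill and Manteuffel [2] found matrices with $\psi_n<\varphi_n=1$. Toh [12] showed that $\psi_3/\varphi_3$ can be arbitrarily small for matrices of order 4. The role of the field $\mathbb K$ is examined in [3]. These results compare the curves at a single step.

The subject here is the curves as a whole. For one fixed initial residual, any nonincreasing curve is possible [5], and there are extensions to restarted and weighted GMRES ([13], [1], [10]). Those constructions do not control the other residuals, as (1.3) requires. A closer analogue is the observation, attributed to Wallen (see [7]), that weighted shifts realize every positive submultiplicative sequence as the norms of the powers of an operator. That problem involves no minimization over polynomials.

We show that the elementary properties are asymptotically the only ones. Any three ordered, nonincreasing, submultiplicative curves are limits of $\psi_{n,\mathbb R}$, $\psi_{n,\mathbb C}$ and $\varphi_n$ along a sequence of matrices, after the index $n$ is rescaled by factors tending to infinity. If the first two curves agree, the matrices can be taken arbitrarily close to orthogonal, although for an orthogonal matrix all three curves coincide.

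Section 2 records the necessary conditions and proves that rescaling cannot be avoided. Section 3 supplies the parts of the construction, and section 4 assembles them to prove the characterization. Section 5 gives consequences for polynomial preconditioning and for the choice of restart length.

## 2. Basic properties of the convergence curves

Write

$$\Psi_0(n)=\psi_{n,\mathbb R}(A),\qquad \Psi_1(n)=\psi_{n,\mathbb C}(A),\qquad \Psi_2(n)=\varphi_n(A)$$

A *profile* of length $m\ge1$ is a sequence with

$$1=a(0)\ge a(1)\ge\dots\ge a(m)\ge0,\qquad a(i+j)\le a(i)a(j)\quad(i+j\le m) \tag{2.1}$$

The following is essentially contained in [8, Theorem 3.1].

**Lemma 2.1.** *The curves satisfy $\Psi_0\le\Psi_1\le\Psi_2$, and each satisfies (2.1) for every $m$.*

*Proof* The ordering and monotonicity are clear. For submultiplicativity, follow an optimal polynomial of degree $i$ by an optimal polynomial of degree $j$. For $\Psi_0$, note that the GMRES residual of a real vector is real. ■

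At the scale of single steps there are further restrictions. One is the identity $\psi_1=\varphi_1$. The next theorem shows that even the ideal curve alone is restricted, and that small errors do not remove the restriction.

**Theorem 2.1.** *Consider the profile*

$$(a(1),\dots,a(6))=(2^{-1},2^{-4},2^{-6},2^{-8},2^{-11},2^{-12})$$

*There is an $\epsilon_0>0$ such that no nonsingular real or complex matrix, of any order, has $|\varphi_j(A)-a(j)|\le\epsilon_0$ for $j=1,\dots,6$.*

*Proof* Suppose that $\varphi_j(A_i)\to a(j)$ for $j\le6$. Scale $A_i$ so that $1-z$ is an optimal polynomial of degree one. By the minimax theorem there is a positive semidefinite $X_i$ of trace one with

$$\operatorname{tr}\big(P(A_i)^*P(A_i)X_i\big)\ge\varphi_6(A_i)^2\qquad(P\in\Pi_6)$$

The $A_i$ are bounded in norm. Hence the forms $(f,h)_i=\operatorname{tr}(f(A_i)^*h(A_i)X_i)$ on polynomials converge along a subsequence. Factor out the null space of the limit form and complete. This gives a Hilbert space, a unit vector $r$ (the class of 1), and an operator $A$ (multiplication by $z$) such that

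$$\|I-A\|\le\tfrac12,\qquad \|P(A)r\|\ge a(6)\quad(P\in\Pi_6)$$

Since $A$ is invertible, $f(A)r\ne0$ for every nonzero $f$ of degree at most 6. The limit form is thus definite on these polynomials. It follows that the optimal polynomials for $\varphi_j(A_i)$ have bounded coefficients. Along a further subsequence they converge to $P_j\in\Pi_j$ with $\|P_j(A)\|\le a(j)$ and $P_1=1-z$.

Each of $P_2^3$, $P_3^2$ and $P_1P_5$ minimizes $\|P(A)r\|$ over $\Pi_6$. The minimizer is unique, so these polynomials are equal. Comparing zeros gives $P_j=(1-z)^j$ for $j=2,3,5$.

Put $S=4(I-A)$ and $v_j=S^jr$. Then

$$\|S\|\le2,\qquad \|S^2\|\le 1,\qquad\|S^3\|\le1,\qquad \|S^5\|\le\tfrac12,\qquad \|v_6\|=1$$

This forces $\|v_3\|=\|v_4\|=1$ and $\|v_5\|=\frac12$. Whenever $\|Y\|\le c$ and $\|Yv\|=c\|v\|$, one has $Y^*Yv=c^2v$. Therefore

$$S^{*3}v_6=v_3,\qquad S^{*2}v_6=v_4,\qquad S^*v_6=4v_5$$

By minimality, $v_6$ is orthogonal to $Av_5=v_5-v_6/4$, so $(v_6,v_5)=\frac14$. Consequently

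$$(v_4,v_3)=(v_6,v_5)=\tfrac14,\qquad (v_3,v_4)=(v_6,v_7)=4(v_5,v_6)=1$$

These two numbers must be complex conjugates, which is a contradiction. ■

## 3. Components of the construction

From now on $A=I-W$, and residual polynomials are written as $f(w)$ with $w=1-z$ and $f(1)=1$.

The construction has three parts. First, a profile is shown to solve an extremal problem for polynomials in several variables. Second, matrices called *gates* make some of the variables available to GMRES but not to ideal GMRES. Third, a matrix called a *filter* forces polynomials in one variable to imitate polynomials in several.

### 3.1. Polynomials in several variables

Fix positive profiles $a_0\le a_1\le a_2$ of length $m$. For $\ell\in\{0,1,2\}$ and $1\le j\le m$, introduce a variable $x_\alpha$, $\alpha=(\ell,j)$, of *level* $\ell$ and *weight* $j$. The weight of a monomial is the sum of the weights of its factors, and $\mathcal Q_j$ is the span of the monomials of weight at most $j$.

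Let $\mathbf 1=(1,\dots,1)$, and let $\Omega$ be the polydisc given by $|x_{(\ell,j)}|\le a_\ell(j)$. For real $t$, define $\xi_\ell(t)\in\Omega$ by

$$\xi_\ell(t)_{(\ell',j)}=\begin{cases}a_\ell(j)^{1-\mathrm it},&\ell'\ge\ell\\ 0,&\ell'<\ell\end{cases}$$

**Lemma 3.1.** *There exist a symmetric probability measure $\mu$ on $\mathbb R$ with finite support $T\ni0$, a finite set $Z$ of real points of $\Omega$, and a constant $C\ge1$ with the following property. For all $\ell$, all $0\le j\le m$ and all $q\in\mathcal Q_j$,*

$$\Big|a_\ell(j)\,q(\mathbf 1)-\int a_\ell(j)^{\mathrm it}\,q(\xi_\ell(t))\,d\mu(t)\Big|\le C\max_{\xi\in Z,\ \operatorname{level}(\alpha)<\ell}|\partial_\alpha q(\xi)| \tag{3.1}$$

*where an empty maximum is zero.*

*Proof* Consider a monomial in $\mathcal Q_j$ whose variables all have level at least $\ell$. Its value at $\xi_\ell(t)$ has the form $(c\,a_\ell(j))^{1-\mathrm it}$, and (2.1) gives $c\ge1$. Let $\mathcal C$ be the finite set of all numbers $c$ that arise in this way. The Fourier transform of the Cauchy density gives

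$$\int c^{1-\mathrm it}\frac{dt}{\pi(1+t^2)}=c\,e^{-|\log c|}=1\qquad(c\in\mathcal C)$$

This density is positive everywhere. The mean $(1,\dots,1)$ of the continuous curve $t\mapsto(c^{1-\mathrm it})_{c\in\mathcal C}$ therefore lies in the relative interior of the convex hull of that curve. So it is a finite convex combination of points of the curve, with positive weight at $t=0$. Averaging this combination with its reflection gives $\mu$.

The left side of (3.1) now vanishes whenever $q$ involves no variable of level below $\ell$. Let $Z$ be a real grid in $\Omega$ with $m+1$ values in each coordinate. The maximum in (3.1) is then a seminorm on $\mathcal Q_j$ that vanishes only for such $q$. In finite dimensions, a linear functional that vanishes on the kernel of a seminorm is bounded by a multiple of it. ■

### 3.2. Gates

Let $D\ge2$ and $d=D(D+1)/2$. Choose unit vectors $u_1,\dots,u_d\in\mathbb R^D$ such that the matrices $u_iu_i^T$ form a basis of the symmetric matrices. The matrix $U_0=[u_1\ \dots\ u_d]$ has rank $D$. Complete it to a nonsingular matrix by adding real rows $U_1$.

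Given distinct real *nodes* $w_1,\dots,w_d$, a *gain* $\Gamma>0$ and $0<\eta\le1$, put $\Delta=\operatorname{diag}(w_i)$ and

$$U=\begin{bmatrix}U_0\\ \eta U_1\end{bmatrix},\qquad G=\begin{bmatrix}U\Delta U^{-1}&\Gamma UU^T\\0&U^{-T}\Delta U^T\end{bmatrix}$$

We call $G$ a gate of *width* $D$. The *input* $\hat v\in\mathbb C^D$ of a vector $v\in\mathbb C^{2d}$ consists of the first $D$ entries of its lower half. For a polynomial $f$, define

$$M(f)=\sum_{i=1}^d f'(w_i)\,u_iu_i^T,\qquad\text{so that}\qquad \operatorname{tr}M(f)=\sum_{i=1}^d f'(w_i)$$

**Lemma 3.2.** *A gate has the following properties.*

1. *For every $f$, $\|f(G)\|\ge\Gamma\,|\operatorname{tr}M(f)|/D$.*
2. *If $D=2$, there is a complex unit vector $v$ with $\|f(G)v\|\ge\Gamma\,|\operatorname{tr}M(f)|/2$ for every $f$.*
3. *If $f(w_i)=\lambda$ for all $i$, then for every $v$,*
$$\|f(G)v\|\le\big(|\lambda|+c\,\Gamma\eta\max_i|f'(w_i)|\big)\|v\|+\Gamma\|M(f)\hat v\|$$
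*where $c$ depends only on $U_0$ and $U_1$.*

*Proof* The matrix $G$ is obtained from $\begin{bmatrix}\Delta&\Gamma I\\0&\Delta\end{bmatrix}$ by the similarity $\operatorname{diag}(U,U^{-T})$. Hence

$$f(G)=\begin{bmatrix}Uf(\Delta)U^{-1}&\Gamma Uf'(\Delta)U^T\\0&U^{-T}f(\Delta)U^T\end{bmatrix}$$

The leading $D\times D$ block of $Uf'(\Delta)U^T$ is $M(f)$, and its other blocks contain a factor $\eta$. This proves parts 1 and 3. For part 2, take $\hat v=(1,\mathrm i)^T/\sqrt2$ and let the other entries of $v$ be zero. Since $M(f)$ is symmetric, $\hat v^*M(f)\hat v=\frac12\operatorname{tr}M(f)$. ■

A matrix $M(f)$ of trace one cannot be small in norm, yet it can annihilate a given real input. This is an instance of the lack of convexity that underlies the examples in [2].

### 3.3. Filters

Let $\mathcal F=\mathbb C[w]/(w^L)$, identified with the polynomials of degree less than $L$. For $\tau>0$, give $\mathcal F$ the norm $|f|_\tau=(\sum_i|f_i|^2\tau^{2i})^{1/2}$, where the $f_i$ are the coefficients of $f$. Distances in $\mathcal F$ refer to this norm.

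**Lemma 3.3.** *Let $\mathcal B$ be a subalgebra of $\mathcal F$ that contains 1 and is closed under conjugation of coefficients. For every $K>0$ there are a real nilpotent matrix $F$ and a real unit vector $v_F$ such that*

1. *$\|f(F)v_F\|^2=|f|_\tau^2+K^2\operatorname{dist}(f,\mathcal B)^2$ for all $f\in\mathcal F$;*
2. *$\|f(F)\|\le\sum_i|f_i|\tau^i$ for all $f\in\mathcal B$.*

*Proof* The right side of part 1 defines a Hilbert norm on $\mathcal F$ that is invariant under conjugation. It has an orthonormal basis of real polynomials. In this basis, let $F$ represent multiplication by $w$ and let $v_F$ represent 1. Then part 1 holds.

Multiplication by $f$ increases $|\cdot|_\tau$ by at most the factor $\sum_i|f_i|\tau^i$. If $f\in\mathcal B$, it maps $\mathcal B$ into itself, so it increases the distance to $\mathcal B$ by at most the same factor. This gives part 2. ■

The bound in part 2 does not depend on $K$. Polynomials outside $\mathcal B$ can thus be penalized as heavily as we wish, at no cost to those inside.

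## 4. Matrices with prescribed convergence curves

### 4.1. The case of three curves

**Theorem 4.1.** *Let $a_0\le a_1\le a_2$ be profiles of length $m$, and let $0<\epsilon<1$. There is an integer $H$ such that, for every integer $k>mH$, some real matrix $A$ with all eigenvalues within $\epsilon$ of 1 satisfies, for $\ell=0,1,2$ and $0\le j\le m$,*

1. *$\Psi_\ell(n)\le a_\ell(j)+\epsilon$ for $n\ge jk+H$;*
2. *$\Psi_\ell(n)\ge a_\ell(j)-\epsilon$ for $n<(j+1)k$.*

*Proof* It suffices to obtain errors bounded by a fixed multiple of $\epsilon$. Replacing $a_\ell(j)$ by $\max\{a_\ell(j),\epsilon^j\}$ preserves (2.1) and the ordering, so we may assume that the profiles are positive. Take $\mu$, $T$, $Z$ and $C$ from Lemma 3.1. Fix an integer $D\ge3$. The value $D=3$ is enough here, and a larger one will be used in subsection 4.2.

*Step 1: the nodes.* To each pair $g=(\xi,\alpha)$, with $\xi\in Z$ and $\alpha$ of level 0 or 1, assign a gate $G_g$ with nodes $w_{g,i}$ and matrix $M_g(f)$. We say that this gate *belongs to* $\alpha$ and has the level of $\alpha$. Its width is 2 at level 0 and $D$ at level 1. All gates have the same parameter $\eta$, chosen below, and the same gain

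$$\Gamma=\frac{2CD}{\theta\epsilon},\qquad\text{where}\quad \theta=\frac{\epsilon}{1+\text{number of gates}} \tag{4.1}$$

For each $\ell$ and each $t\in T$, choose a further node $w_{\ell,t}\in\mathbb C$, with $w_{\ell,-t}=\overline{w_{\ell,t}}$. All nodes are to be distinct, nonzero and of modulus less than $\epsilon$. Since $\mu$ is symmetric, there are a real normal matrix $W_\ell$ with eigenvalues $w_{\ell,t}$ and a real unit vector $v_\ell$ such that

$$\|f(W_\ell)v_\ell\|^2=\int|f(w_{\ell,t})|^2\,d\mu(t)$$

Let $H$ be $3|T|$ plus twice the number of gate nodes. Let $k>mH$ and $L=(m+1)k$.

*Step 2: the algebra.* Say that $f(w)$ *represents* $q(x)$ if

$$f(1)=q(\mathbf 1),\qquad f(w_{\ell,t})=q(\xi_\ell(t)),\qquad f(w_{g,i})=q(\xi),\qquad \operatorname{tr}M_g(f)=\partial_\alpha q(\xi)$$

for all $\ell$, $t$, $i$ and $g=(\xi,\alpha)$. This relation is preserved by linear combinations and by conjugation of coefficients. It is also preserved by products. For the last condition this follows from the product rule, because $f$ takes the same value at all nodes of a gate.

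Put $\xi^*=\xi_0(0)$, a real point of $\Omega$. Let $\mathcal B_j$ consist of the polynomials $w^{jk}h(w)$, with $\deg h\le jH$, that represent a combination of monomials in $x-\xi^*$ of weight exactly $j$. Then $\mathcal B_0=\mathbb C$ and $\mathcal B_i\mathcal B_j\subseteq\mathcal B_{i+j}$. For $j>m$, the members of $\mathcal B_j$ are divisible by $w^L$. Hence

$$\mathcal B=\mathcal B_0+\dots+\mathcal B_m$$

is a subalgebra of $\mathcal F$ to which Lemma 3.3 applies.

Because $mH<k$, the exponents occurring in $\mathcal B_j$ lie in $[jk,(j+1)k)$ for $j\le m$. These ranges are disjoint, and so

$$f\in\mathcal B,\ \deg f<(j+1)k\quad\Longrightarrow\quad f\text{ represents some }q\in\mathcal Q_j\text{ with }q(\xi^*)=f(0) \tag{4.2}$$

Let $F$ be the filter for $\mathcal B$, and define

$$W=W_0\oplus W_1\oplus W_2\oplus\bigoplus_gG_g\oplus F,\qquad A=I-W$$

The eigenvalues of $W$ are the nodes and zero. It remains to choose $\eta$ and $\tau$, and then $K$.

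*Step 3: the upper bounds.* The case $j=0$ is trivial, so let $\alpha=(\ell,j)$ with $j\ge1$. For each gate belonging to $\alpha$, select a real unit vector $y_g$ whose dimension is the width of that gate. By Hermite interpolation there is a unique polynomial

$$f(w)=\xi^*_\alpha+w^{jk}h(w),\qquad \deg h\le H$$

that represents $x_\alpha$ and satisfies $M_g(f)=y_gy_g^T$ at the gates belonging to $\alpha$ and $M_g(f)=0$ at all other gates. Indeed, these requirements prescribe $H+1$ values and first derivatives at nonzero points.

Call $f$ a *test polynomial* for $\alpha$. It lies in $\mathcal B$, has degree at most $jk+H$, and has $f(1)=1$. The test polynomials form a bounded set that does not depend on $\eta$, $\tau$ or $K$.

The values of $f$ at the nodes and at zero are $\alpha$-coordinates of points of $\Omega$. They therefore have modulus at most $a_\ell(j)$. By part 3 of Lemma 3.2 and part 2 of Lemma 3.3, we can fix $\eta$ and $\tau$ so small that, for all test polynomials, all $r$ and all $K$,

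$$\|f(W)r\|\le(a_\ell(j)+\epsilon)\|r\|+\Gamma\Big(\sum_{g\text{ belonging to }\alpha}|y_g^T\hat r_g|^2\Big)^{1/2} \tag{4.3}$$

Here $\hat r_g$ is the input of the component of $r$ in gate $g$. The same choice of $\eta$ and $\tau$ gives (4.3) for every smaller gain.

If $\ell=2$, the sum is empty. If $\ell=1$ and $r$ is complex, choose $y_g\in\mathbb R^D$ orthogonal to the real and imaginary parts of $\hat r_g$. If $\ell=0$ and $r$ is real, choose $y_g\in\mathbb R^2$ orthogonal to $\hat r_g$. In each case the sum vanishes, and part 1 follows.

*Step 4: the lower bounds.* Fix $\ell$ and $j$. For $\deg f<(j+1)k$, put

$$E(f)=a_\ell(j)f(1)-\int a_\ell(j)^{\mathrm it}f(w_{\ell,t})\,d\mu(t),\qquad \sigma(f)=\max_{\operatorname{level}(g)<\ell}|\operatorname{tr}M_g(f)|$$

If $f\in\mathcal B$, then (4.2) and Lemma 3.1 give $|E(f)|\le C\sigma(f)$. For general $f$, the orthogonal projection of $f$ on $\mathcal B$ again has degree less than $(j+1)k$, since the exponent ranges are disjoint. Splitting off this projection gives

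$$|E(f)|\le C\sigma(f)+C'\operatorname{dist}(f,\mathcal B) \tag{4.4}$$

with a constant $C'$ that serves for all $\ell$ and $j$ and does not depend on $K$. Choose any $K\ge2C'/(\theta\epsilon)$.

Let $\ell=2$, and let $f$ attain $\varphi_n(A)$, where $n<(j+1)k$. Then $\|f(W)\|\le1$. Lemmas 3.2 and 3.3 give $\sigma(f)\le D/\Gamma$ and $\operatorname{dist}(f,\mathcal B)\le1/K$, so $|E(f)|\le2\epsilon$. The integral in $E(f)$ has modulus at most $\|f(W)\|$. Thus $\varphi_n(A)\ge a_2(j)-2\epsilon$.

Now let $\ell\in\{0,1\}$. Let $r$ have the component $v_\ell$ in the block $W_\ell$ and the component $\theta v_F$ in the filter. If $\ell=1$, also place $\theta$ times the vector from part 2 of Lemma 3.2 in each gate of level 0. All other components are zero. Then $1\le\|r\|\le1+\epsilon$, and $r$ is real if $\ell=0$.

The GMRES polynomial $f$ for $r$ has $\|f(W)r\|\le2$. Hence $\sigma(f)\le4/(\theta\Gamma)$ and $\operatorname{dist}(f,\mathcal B)\le2/(\theta K)$, and again $|E(f)|\le2\epsilon$. By the Cauchy–Schwarz inequality,

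$$\|f(W)r\|\ge\|f(W_\ell)v_\ell\|\ge a_\ell(j)-2\epsilon$$

Dividing by $\|r\|$ gives $\Psi_\ell(n)\ge a_\ell(j)-3\epsilon$. ■

### 4.2. The case of A nearly orthogonal

The matrices just constructed may be very ill-conditioned. Taking a block cyclic root is a familiar way to reduce a condition number. However, it makes many copies of each gate, and a single polynomial must then deal with all of their inputs. We overcome this by lowering the gain in all but $O(\log D)$ of the copies.

**Theorem 4.2.** *Let $a_0=a_1\le a_2$ be profiles of length $m$, and let $0<\epsilon<1$. There are integers $k\ge1/\epsilon$ and $H\le\epsilon k$, and a real matrix $A$ with $\operatorname{cond}(A)\le1+\epsilon$, for which inequalities 1 and 2 of Theorem 4.1 hold.*

*Proof* Fixed multiples of $\epsilon$ are again harmless. In (4.1), neither $C$ nor $\theta$ depends on $D$. We can therefore choose $D$ so large that

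$$D>4p,\qquad p=\lceil\epsilon^{-1}\log(\Gamma/\epsilon)\rceil$$

Carry out the preceding construction with this $D$ and with $k>\max\{m,1/\epsilon\}H$. Call the resulting matrix $B=I-W$.

For $\rho\ge0$, let $\|x\|_\rho$ be the norm obtained by multiplying the upper half of every gate component of $x$ by $e^{-\rho}$. This scaling leaves the inputs unchanged and replaces the gain by $e^{-\rho}\Gamma$. So (4.3) holds in the norm $\|\cdot\|_\rho$, with $e^{-\rho}\Gamma$ in place of $\Gamma$.

Form a list of Hilbert norms from three consecutive groups:

1. $\|x\|_{i\epsilon}$, for $i=0,\dots,p-1$;
2. $\big((1-t)\|x\|_{p\epsilon}^2+t\|Bx\|_{p\epsilon}^2\big)^{1/2}$, with $t$ running through a partition of $[0,1]$;
3. $\|Bx\|_{i\epsilon}$, for $i=p-1,\dots,0$.

Denote the listed norms by $\|x\|_{(0)},\dots,\|x\|_{(\nu)}$. Since $B$ is nonsingular, a sufficiently fine partition makes consecutive norms agree within the factor $e^{\epsilon}$. Also $\|x\|_{(\nu)}=\|Bx\|_{(0)}$.

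On $\nu$-tuples with squared norm $\sum_{i<\nu}\|x_i\|_{(i)}^2$, define

$$A(x_0,\dots,x_{\nu-1})=(Bx_{\nu-1},x_0,\dots,x_{\nu-2})$$

and express $A$ in a real orthonormal basis. The image has squared norm $\sum_{i<\nu}\|x_i\|_{(i+1)}^2$. The singular values of $A$ therefore lie in $[e^{-\epsilon},e^\epsilon]$. Moreover, $A^\nu$ acts as $B$ on each component.

For the lower bounds, write $P\in\Pi_n$ as $\sum_{i<\nu}z^iP_i(z^\nu)$. The zeroth component of $P(A)(r,0,\dots,0)$ is $P_0(B)r$, and $P_0\in\Pi_{\lfloor n/\nu\rfloor}$. Each curve of $A$ at step $n$ is thus at least the corresponding curve of $B$ at step $\lfloor n/\nu\rfloor$.

For the upper bounds, use $P(z)=f(1-z^\nu)$ with $f$ a test polynomial. Then $P(A)$ acts as $f(W)$ on each component, and $f(W)$ commutes with $B$. If $f$ is the test polynomial for $(2,j)$, then (4.3) bounds $f(W)$ by $a_2(j)+\epsilon$ in every listed norm.

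Suppose that $f$ is a test polynomial for $(1,j)$. Since $e^{-p\epsilon}\Gamma\le\epsilon$, it is bounded by $a_1(j)+2\epsilon$ in every norm of the second group, whatever the vectors $y_g$ are. Given a complex tuple, consider at each gate belonging to $(1,j)$ the inputs of the $x_i$ in the first group and of the $Bx_i$ in the third. Their real and imaginary parts are at most $4p<D$ vectors. Choose $y_g$ orthogonal to all of them. By (4.3), the norm of every component is then multiplied by at most $a_1(j)+2\epsilon$.

The theorem follows with $\nu k$ and $\nu H$ in place of $k$ and $H$. ■

### 4.3. Characterization of the limit curves

Let $a_0,a_1,a_2:(0,\infty)\to[0,1]$ be nonincreasing and right-continuous. Call this triple *attainable* if there are real nonsingular matrices $A_i$ and numbers $k_i\to\infty$ such that

$$\psi_{\lfloor k_it\rfloor,\mathbb R}(A_i)\to a_0(t),\qquad \psi_{\lfloor k_it\rfloor,\mathbb C}(A_i)\to a_1(t),\qquad \varphi_{\lfloor k_it\rfloor}(A_i)\to a_2(t)$$

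at every point of continuity of the respective limit.

**Theorem 4.3.** *A triple is attainable if and only if*

$$a_0\le a_1\le a_2,\qquad a_\ell(t+t')\le a_\ell(t)a_\ell(t')\quad(t,t'>0,\ \ell=0,1,2) \tag{4.5}$$

*If (4.5) holds and $a_0=a_1$, the matrices can be chosen with $\operatorname{cond}(A_i)\to1$.*

*Proof* For an attainable triple, Lemma 2.1 gives (4.5) whenever the arguments involved are points of continuity. There are only countably many other points, so right-continuity gives (4.5) everywhere.

Conversely, for $i\ge2$, apply Theorem 4.1 with $\epsilon=1/i$ and $m=i^2$ to the profiles $j\mapsto a_\ell(j/i)$, where $a_\ell(0)=1$. Put $k_i=ik$. Fix $t>0$, and let $j=\lfloor it\rfloor$ and $n=\lfloor k_it\rfloor$. For large $i$ we have $1\le j\le m$ and $(j-1)k+H\le n<(j+1)k$. Hence

$$a_\ell(j/i)-1/i\le\Psi_\ell(n)\le a_\ell((j-1)/i)+1/i$$

Both bounds tend to $a_\ell(t)$ at a point of continuity. For the last assertion, use Theorem 4.2 instead. ■

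## 5. Consequences for the cost of solution

### 5.1. GMRES compared with a fixed polynomial

Methods that apply a fixed polynomial avoid the orthogonalization cost of GMRES. One might hope that a modest increase in degree always makes up for the lost adaptivity. Theorem 4.2 shows that no constant factor suffices, even for nearly orthogonal matrices. If conditioning is unrestricted, the required degree can grow as a higher power.

**Theorem 5.1.** *For every $m\ge1$ and $0<\epsilon<1$ there is a real nonsingular matrix $A$ with*

$$\psi_{12m^2+12m+1,\,\mathbb C}(A)\le\epsilon,\qquad \varphi_n(A)\ge1-\epsilon\quad\text{for }n<(m+1)(12m^2+1)$$

*In particular, for every sufficiently large $s$ and every such $\epsilon$, some $A$ has $\psi_{s,\mathbb C}(A)\le\epsilon$ and $\varphi_n(A)\ge1-\epsilon$ for all $n\le s^{3/2}/4$.*

*Proof* Repeat the construction of Theorem 4.1 with a single variable $x$, of level 1 and weight 1. Let $Z$ consist of $m$ distinct points of $[0,\epsilon]$, and take $\xi^*=0$ and $D=3$. Omit the blocks $W_\ell$ and the conditions at their nodes. There are $m$ gates with six nodes each, so $H=12m$. Take $k=12m^2+1$. Step 3 gives $\psi_{k+H,\mathbb C}(A)\le2\epsilon$.

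A polynomial $q$ of degree at most $m$ is constant if $q'$ vanishes on $Z$. Therefore

$$|q(1)-q(0)|\le C\max_{\xi\in Z}|q'(\xi)|$$

for some $C\ge1$. Use this constant in (4.1), and this inequality in place of (3.1). By (4.2), inequality (4.4) then holds for $E(f)=f(1)-f(0)$ and $\deg f<(m+1)k$, with the maximum in $\sigma$ taken over all gates.

As in Step 4, an ideal polynomial has $|E(f)|\le2\epsilon$. Since zero is an eigenvalue of $W$, we obtain $\|f(W)\|\ge|f(0)|\ge1-2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves the first assertion.

For the second, take the largest $m$ with $12m^2+12m+1\le s$. Then $(m+1)k\sim s^{3/2}/\sqrt{12}$ as $s\to\infty$. ■

### 5.2. The work of restarted GMRES

In the model of [8], a cycle of length $s$ costs $s(a_ws+b_w)$ for constants $a_w,b_w>0$. The number of cycles is bounded there by assuming that every cycle is a worst case. The next theorem shows that, for our matrices, this assumption can be made accurate over any fixed number of cycles.

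**Theorem 5.2.** *Suppose that the profiles in Theorem 4.1 are positive, and let $c_0\ge1$ be an integer. The matrix $A$ can be chosen so that, in addition, one real initial residual satisfies*

$$\left|\frac{\|r^{(cs)}\|}{\|r^{(0)}\|}-a_0(j)^c\right|\le\epsilon$$

*under GMRES($s$), whenever $0\le j\le m$, $\ jk+H\le s<(j+1)k$ and $1\le c\le c_0$.*

*Proof* Use the construction with a smaller tolerance $\epsilon'$. This changes neither $\mu$ nor $H$. Let $r$ be the vector of Step 4 for $\ell=0$, which does not depend on $j$.

Fix $j$ and $s$, and write $a=a_0(j)$. Let $f_1,f_2,\dots$ be the polynomials of the successive cycles, and put $\pi_c=f_1\cdots f_c$. By Step 3,

$$\|\pi_c(W)r\|\le(1+\epsilon')(a+\epsilon')^c \tag{5.1}$$

Keep all parameters fixed except $K$. We claim that, for small $\epsilon'$ and $c\le c_0$, every sequence $K\to\infty$ has a subsequence along which $f_1,\dots,f_c$ converge to members of $\mathcal B$ that satisfy

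$$|f_i(w_{0,t})-a^{1-\mathrm it}|\le\delta_c\qquad(i\le c,\ t\in T) \tag{5.2}$$

Here $\delta_c$ depends only on $\mu$, $a$, $c$ and $\epsilon'$, and it tends to zero with $\epsilon'$.

The claim is empty for $c=0$, with $\delta_0=0$. Assume it for $c-1$, and take $\epsilon'$ so small that $\delta_{c-1}<a$. By (4.2) and (5.2), the limits have $f_i(0)=f_i(w_{0,0})\ne0$. The limit of $\pi_{c-1}$ is therefore invertible in $\mathcal F$. Its inverse is a polynomial in it, and so lies in $\mathcal B$.

Residual norms do not increase, so $\theta\|\pi_c(F)v_F\|\le2$. By Lemma 3.3, the class of $\pi_c$ in $\mathcal F$ converges along a further subsequence to a member of $\mathcal B$. The same then holds for $f_c=\pi_c\pi_{c-1}^{-1}$, which has degree at most $s<L$.

The limit $f_c$ has $f_c(1)=1$, so (4.4) gives $\int a^{\mathrm it}f_c(w_{0,t})\,d\mu=a$. Together with (5.1) and the induction hypothesis, this yields

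$$\int|a^{\mathrm it}f_c(w_{0,t})-a|^2d\mu=\int|f_c(w_{0,t})|^2d\mu-a^2\le\frac{(1+\epsilon')^2(a+\epsilon')^{2c}}{(a-\delta_{c-1})^{2c-2}}-a^2$$

The right side tends to zero with $\epsilon'$. Since $\mu$ has finite support, the claim follows for $c$.

Consequently $\liminf_{K\to\infty}\|\pi_c(W)r\|\ge(a-\delta_c)^c$. Only finitely many pairs $(s,c)$ occur. Choosing first $\epsilon'$ small and then $K$ large, and using (5.1), completes the proof. ■

Let $0<\zeta<1$ be a stopping tolerance. Suppose that $a_0(j)<1$ and that $\log\zeta/\log a_0(j)$ is not an integer. For small $\epsilon$ and large $c_0$, Theorems 4.1 and 5.2 show that the worst-case work over real residuals, counted in complete cycles, is exactly

$$s(a_ws+b_w)\left\lceil\frac{\log\zeta}{\log a_0(j)}\right\rceil\qquad\big(jk+H\le s<(j+1)k\big)$$

For large $k$ and small $\zeta$, the work at $s=jk+H$ is thus approximately proportional to $j^2/\Phi(j)$. Here $\Phi=-\log a_0$ can be any positive superadditive function on $\{1,\dots,m\}$.

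For example, write $j=\sum d_iR^i$ in an integer base $R\ge3$, and let $\Phi(j)=\sum d_iR^{2i}$. This function is superadditive, because a carry increases the sum. The ratio $j^2/\Phi(j)$ equals 1 at $j=R^i$ and is at least $R-1$ at $j=R^i-1$ for $i\ge1$. The work can therefore have any number of valleys of nearly equal depth, separated by arbitrarily high ridges. By contrast, the Chebyshev model for Hermitian positive definite matrices has a single minimum [8, Theorem 4.1].

## 6. Conclusions

After rescaling of the iteration index, the limits of the real worst-case, complex worst-case and ideal GMRES curves are exactly the ordered triples of nonincreasing submultiplicative functions. Any further inequality among these curves that survives this limit must therefore use additional information about the matrix. For the pair of worst-case and ideal curves, a condition number arbitrarily close to 1 is not enough.

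The results concern exact arithmetic, and the matrices used for the characterization are very large. The attainable curves without rescaling remain undetermined, and Theorem 2.1 shows that they obey further restrictions. We also leave open the corresponding question for normal and for definite matrices, and whether the exponent $3/2$ in Theorem 5.1 is best possible.
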